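# Model checks for irregular volatility functions under microstructure noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study goodness-of-fit tests for a parametric volatility function based on noisy high frequency data. Vetter and Dette proved a functional limit theorem with rate $n^{-1/4}$ for the underlying process when the model is twice continuously differentiable. We determine how much regularity is needed. Suppose that the model is $\alpha$-Hölder in the state variable and the true volatility is $\beta/2$-Hölder in quadratic mean. A new estimator has the same rate and the same limit if $\alpha+\beta>1$, and also for merely measurable models if $\beta=1$. The threshold is sharp: for $\alpha>0$, $\alpha+\beta<1$ and Gaussian noise, the minimax rate is exactly $(n\log^2 n)^{-(\alpha+\beta)/4}$. A reformulation of the hypothesis yields a test which detects alternatives of order $n^{-1/4}$ without any continuity in the state variable.

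*Keywords:* goodness-of-fit test; microstructure noise; minimax rate; occupation time; stable convergence; threshold diffusion

## 1. Introduction

Many models in finance specify the volatility as a parametric function of time and price, and such a specification should be checked before it is used. Dette and Podolskij [10] base a test on the integrated difference $N_t$ between the squared volatility and its best approximation within the model. Vetter and Dette [20] extend this approach to $n$ observations contaminated by microstructure noise. Their main result, Theorem 1 in [20], states that a pre-averaging estimator of $N$ converges at the rate $n^{-1/4}$ with a conditionally Gaussian limit.

The theory has since developed in several directions. Bull [6] constructs tests with nearly optimal detection rates against nonparametric alternatives, and Tang *et al.* [19] propose a distribution-free test. Christensen *et al.* [9] test the distribution of a stochastic volatility, and Brutsche and Riepl [5] obtain sharp constants for testing constant volatility without noise. Efficient estimation of the integrated volatility under noise is treated in Reiß [16] and Altmeyer and Bibinger [3], and smooth functionals of the volatility in Chen [8].

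Under noise, the model has to be evaluated at a price which is not observed. Both [20] and [6] insert an estimate of the price and assume two continuous derivatives in the state variable. This excludes models with kinks, cusps or jumps, such as threshold diffusions. Irregular functions have been studied for observations without noise: see Lejay and Pigato [14] for a volatility with one jump, and Altmeyer [1, 2] for occupation time functionals. In [2], regularity of the integrand is also traded against regularity of the volatility. We are not aware of corresponding results in the presence of noise.

A heuristic example shows that noise creates a new obstruction. Consider the squared volatilities $1\pm\delta^\beta\cos(x/\delta)$. A diffusion spends more time where it moves slowly. If the model function $h$ contains the term $\delta^\alpha\cos(x/\delta)$, the two values of $\int_0^1h(X_s)\,ds$ therefore differ by about $\delta^{\alpha+\beta}$. The noise hides the position of $X$ on scales somewhat below $n^{-1/4}$, so for such $\delta$ the sign should be undetectable. This suggests that the rate $n^{-1/4}$ is lost when $\alpha+\beta<1$.

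The present paper shows that this is the exact threshold. Sections 2 and 3 introduce the problem and the estimators. Section 4 contains the main results: the limit theorem above the threshold and the minimax rate below it. In Section 5 we restate the hypothesis so that the obstruction disappears, and obtain a test for nonlinear models which are only measurable in the state variable. All proofs are given in the Appendix.

## 2. Parametric hypotheses with irregular basis functions

On a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),P)$ with a Brownian motion $W$, let
$$X_t=X_0+\int_0^ta_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad t\in[0,1].$$
We observe $Z_{t_i}=X_{t_i}+U_{t_i}$ at the times $t_i=i/n$, $i=0,\dots,n$. For known functions $h=(h_1,\dots,h_d)^T$, the linear hypothesis is
$$H_0:\quad \sigma_t^2=\theta^Th(t,X_t)\quad\text{for almost all }t.$$
For a function $f$, or componentwise for a vector or matrix of functions, put
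$$A_t(f)=\int_0^tf(s,X_s)\sigma_s^2\,ds,\qquad B_t(f)=\int_0^tf(s,X_s)\,ds.$$
The process studied in [10, 20] is
$$N_t=A_t(1)-B_t(h)^TD^{-1}A_1(h),\qquad D=B_1(hh^T).\tag{2.1}$$
It vanishes identically if and only if the path satisfies $H_0$ for some $\theta$.

The two functionals behave differently when $f$ is irregular. Since $A(f)$ is an integral against the quadratic variation, Itô's formula expresses it through a second primitive of $f$. This identity also underlies the replication of weighted variance contracts (Carr and Madan [7]). To apply it to $B(f)$ one has to divide by $\sigma^2$, and this is where the regularity of the volatility enters.

## 3. Assumptions and estimators

Throughout, $a$ and $\sigma$ are progressively measurable and locally bounded. A càdlàg volatility is covered by passing to its left limits. The variables $U_t$ are i.i.d., defined on a product extension and independent of $\mathcal F$, with
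$$E[U_t]=0,\qquad E[U_t^2]=\omega^2,\qquad E[U_t^4]<\infty.$$

Fix $\lambda\in(1/2,1)$. For $0\le\alpha<1$, let $\mathcal H^\alpha$ be the class of Borel functions $f$ on $[0,1]\times\mathbb R$ such that, for every $R$ and all $|x|,|y|\le R$,
$$|f(t,x)|\le C_R,\quad |f(t,x)-f(s,x)|\le C_R|t-s|^\lambda,\quad |f(t,x)-f(t,y)|\le C_R|x-y|^\alpha.\tag{3.1}$$
We write $\mathcal H^\alpha_b$ if $C_R$ can be chosen independently of $R$. These classes are closed under products. Functions in $\mathcal H^0$ need not be continuous in $x$ at any point.

Let $\mathcal P(K)$ be the class of processes with $|X_0|,|a_t|,\sigma_t^2\le K$. For $0\le\beta\le1$, let $\mathcal P(\beta,K)$ be the subclass in which
$$\sigma_t^2\ge1/K,\qquad E|\sigma_t^2-\sigma_s^2|^2\le K|t-s|^\beta.$$
We say that $(S_\beta)$ holds if, with probability arbitrarily close to one, $X$ coincides on $[0,1]$ with a process on the same filtered space which belongs to some $\mathcal P(\beta,K)$. By the usual stopping argument, $(S_1)$ holds if $\sigma^2$ is an Itô semimartingale with locally bounded coefficients whose paths are bounded away from zero. For $0<\beta<1$, condition $(S_\beta)$ holds if $\sigma_t^2=v(t,X_t)$ with a positive $v\in\mathcal H^\beta$. It also allows rough volatility with Hurst index $\beta/2$.

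To define the estimators, set $\varepsilon=n^{-1/4}$, choose integers $m=m_n$ with $m/\sqrt n\to\kappa>0$, and put $\Delta=m/n$. Let $k\in C^2[0,1]$ satisfy $k(0)=1$ and $k'(0)=k(1)=k'(1)=0$. We track the price by an average of strictly earlier observations,
$$Y_i=\sum_{j=1}^mw_jZ_{t_{i-j}},\qquad w_j=k\Big(\frac{j-1}m\Big)-k\Big(\frac jm\Big),\qquad i\ge m.$$
For a kernel $\varphi$ we write $\varphi_r(x)=r^{-1}\varphi(x/r)$, and convolutions act on the state variable. Fix a smooth even probability density $\varphi$ supported in $[-1,1]$. With $\bar f=\varphi_\varepsilon*f$ and $s_i=\Delta\lfloor(i-1)/m\rfloor$, define
$$\hat A_t(f)=2\sum_{i=m+1}^{\lfloor nt\rfloor}\int_{Y_{i-1}}^{Y_i}\bar f(s_i,y)(Z_{t_i}-y)\,dy,\qquad \hat B_t(f)=\frac1n\sum_{i=m+1}^{\lfloor nt\rfloor}\bar f(t_i,Y_i).\tag{3.2}$$
Up to boundary terms, $\hat A(1)$ is the flat-top realised kernel of Barndorff-Nielsen *et al.* [4]. The form (3.2) extends it to general $f$ in such a way that no derivative of $f$ appears in the error.

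Finally, with $k_j=\int_0^1k^{(j)}(u)^2du$, let
$$\gamma_s^2=4\Big(\kappa k_0\sigma_s^4+2k_1\frac{\sigma_s^2\omega^2}\kappa+k_2\frac{\omega^4}{\kappa^3}\Big).\tag{3.3}$$
If $k$ is the normalised autocorrelation of a pre-averaging weight, that is, $k=\phi_2/\psi_2$ in the notation of Jacod *et al.* [12] and of [20], then (3.3) is the variance process of those papers.

## 4. Limit theory and optimal rates in the presence of noise

We estimate (2.1) by
$$\hat N_t=\hat A_t(1)-\hat B_t(h)^T\hat B_1(hh^T)^{-1}\hat A_1(h),\tag{4.1}$$
where the inverse of a singular matrix is read as zero. Below, $W'$ is a Brownian motion independent of $\mathcal F$.

**Theorem 1.** *Let $h_1,\dots,h_d\in\mathcal H^0$ and let $D$ be almost surely invertible. Assume one of the following conditions:*

*(a) $\partial_xh$ exists and is continuous;*

*(b) $h_1,\dots,h_d\in\mathcal H^\alpha$ and $(S_\beta)$ holds, where $\alpha+\beta>1$;*

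*(c) $(S_1)$ holds.*

*Then $n^{1/4}(\hat N-N)$ converges stably in law in $D[0,1]$ to the process*
$$\int_0^t\gamma_s\,dW'_s-B_t(h)^TD^{-1}\int_0^1h(s,X_s)\gamma_s\,dW'_s.$$

For $k=\phi_2/\psi_2$ this is the limit of Vetter and Dette, in the form derived in the Appendix of [20]. Their assumptions imply (a). Under (c), which covers nondegenerate semimartingale volatility, their two derivatives in the state variable are replaced by local boundedness and measurability. If the model and a true local volatility function have the same Hölder exponent, (b) requires that it exceed $1/2$.

Our second result shows that the line $\alpha+\beta=1$ cannot be crossed by any estimator. Put
$$r_n=\begin{cases}n^{-1/4},&\alpha+\beta\ge1,\\ (n\log^2n)^{-(\alpha+\beta)/4},&\alpha+\beta<1.\end{cases}$$
For $0<\alpha<1$ let $g(x)=(1-2^{-\alpha})\sum_{j\ge0}2^{-j\alpha}\cos(2^jx)$. This Weierstrass function belongs to $\mathcal H_b^\alpha$, and $|g|\le1$.

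**Theorem 2.** *Let $K>1$, $0\le\alpha<1$, $0\le\beta\le1$ and $\alpha+\beta>0$. Suppose that the noise is Gaussian with known variance $\omega^2>0$.*

*(i) For all $h_1,\dots,h_d\in\mathcal H^\alpha_b$ there is an estimator $\tilde N$ such that, for every $c>0$,*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\mathcal P(\beta,K)}P\Big(\sup_t|\tilde N_t-N_t|>Mr_n,\ \det D\ge c\Big)=0.$$
*If $\alpha+\beta\ge1$, this holds for $\tilde N=\hat N$ and any noise as in Section 3.*

*(ii) Let $\alpha>0$ and $\alpha+\beta<1$. There are $b\in(0,1/10]$ and $c>0$ such that, for $d=1$ and the fixed model $h=1+bg$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde N_1}\ \sup_{\mathcal P(\beta,K)}P\big(|\tilde N_1-N_1|>cr_n\big)\ge\frac13,$$
*where the infimum extends over all estimators.*

In (ii) we always have $D\ge0.81$. Hence the rate $n^{-1/4}$ is attainable in the sense of (i) for every model in $\mathcal H_b^\alpha$ if and only if $\alpha+\beta\ge1$. For $\alpha=0$ and $\beta<1$, this follows by applying (ii) with a small positive exponent.

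Two questions are left open. On the critical line with $0<\alpha<1$ we obtain the rate but no limit distribution. We also keep the variance of [20] and do not try to reach the efficiency bound of [16].

## 5. Nonlinear and discontinuous hypotheses

The lower bound is caused by the functional $B$. For testing, $B$ can be removed from the statement of the hypothesis. Consider
$$H_0:\quad\sigma_t^2=v(t,X_t,\theta_0)\quad\text{for almost all }t,\text{ a.s.},\tag{5.1}$$
where $v>0$ and $\theta_0$ is an interior point of a compact box $\Theta\subset\mathbb R^d$. We assume that $f_\theta=1/v(\cdot,\cdot,\theta)$ is infinitely differentiable in $\theta$. Moreover, $f_\theta$ and each of its $\theta$-derivatives satisfy (3.1) with $\alpha=0$, uniformly in $\theta$. Examples are $v=\theta^Th$ and $v=(\theta^Th)^2$ with $h_j\in\mathcal H^0$, provided that $\theta^Th$ is locally bounded away from zero. This includes threshold models with known thresholds.

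A path follows the model with parameter $\theta$ if and only if
$$L_t(\theta)=A_t(f_\theta)-t$$
vanishes for all $t$. Let $\hat L_t(\theta)=\hat A_t(f_\theta)-t$, and let $\hat\theta$ be a measurable minimiser of $\|\hat L(\theta)\|$, where $\|\cdot\|$ is the norm of $L^2[0,1]$. We use the Cramér–von Mises statistic $T_n=n^{1/4}\|\hat L(\hat\theta)\|$.

To obtain critical values, put $\hat\omega^2=(2n)^{-1}\sum_i(Z_{t_i}-Z_{t_{i-1}})^2$ and
$$\hat V_t=4\Big(\kappa k_0t+\frac{2k_1\hat\omega^2}\kappa\hat B_t(f_{\hat\theta})+\frac{k_2\hat\omega^4}{\kappa^3}\hat B_t(f_{\hat\theta}^2)\Big).$$
Let $\Pi$ and $\hat\Pi$ be the orthogonal projections in $L^2[0,1]$ onto the span of the components of $J=A(\partial_\theta f_{\theta_0})$ and of $\hat J=\hat A(\partial_\theta f_{\hat\theta})$, respectively. Given a level $\alpha_0\in(0,1)$ and an independent Brownian motion $W^*$, let $c_n$ be the $(1-\alpha_0)$-quantile of $\|(I-\hat\Pi)W^*_{\hat V}\|$ given the data. We reject if $T_n>c_n$.

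Let $\Omega_0$ be the event that the path identifies the parameter: $\theta_0$ is the only zero of $\|L(\theta)\|$, and the components of $J$ are linearly independent. For $v=\theta^Th$ and under (5.1), this is the event that $D$ is invertible.

**Theorem 3.** *(i) Under (5.1) and in restriction to $\Omega_0$, the process $n^{1/4}\hat L(\hat\theta)$ converges stably in law in $D[0,1]$ to $(I-\Pi)\mathbb G$, where $\mathbb G_t=\int_0^t\gamma_s\sigma_s^{-2}dW'_s$. Moreover,*
$$P(\{T_n>c_n\}\cap\Omega_0)\to\alpha_0P(\Omega_0).$$

*(ii) For every $K$ and every sequence $M_n\to\infty$,*
$$\sup_{\mathcal P(K)}P\Big(T_n\le c_n,\ \min_\theta\|L(\theta)\|\ge M_nn^{-1/4}\Big)\to0.$$

Since $\Theta$ is compact, $\min_\theta\|L(\theta)\|>0$ on every path which does not follow the model. By (ii) and localisation, the test is therefore consistent, with no regularity assumption on the volatility under the alternative.

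## Appendix: Proofs

### A.1. Preliminaries

We first work with $X\in\mathcal P(K)$ and $f\in\mathcal H_b^\alpha$. After changing $W$ we may assume $\sigma\ge0$. Constants $C$ may depend on $K$, the exponents, the bounds in (3.1), the kernels, $\kappa$ and the noise law. We write $\|V\|_*=E\sup_t|V_t|$ for a process and $\|\cdot\|_p$ for the norm of $L^p(P)$. Let $(\mathcal G_t)$ be the right-continuous filtration generated by $\mathcal F_t$ and $(U_s)_{s\le t}$.

Suppose that $R_s$ is $\mathcal G_{s+\tau}$-measurable and $E[R_s\mid\mathcal G_s]=0$. Write $\int_0^tR_s\,ds=\int_0^\tau\sum_{j:\,u+j\tau\le t}R_{u+j\tau}\,du$. The inner sums are martingales, so the inequalities of Cauchy–Schwarz and Doob give
$$E\sup_t\Big|\int_0^tR_s\,ds\Big|^2\le4\tau\,E\int_0^1|R_s|^2ds.\tag{A.1}$$

Set $w_0=w_{m+1}=0$. The weights sum to one and satisfy $|w_j|\le C/m$, $|w_j-w_{j-1}|\le C/m^2$ and
$$m\sum_jw_j^2\to k_1,\qquad m^3\sum_j(w_j-w_{j-1})^2\to k_2.$$
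For $s\in[t_{i-1},t_i)$ with $i>m$, define
$$\xi_s=\varepsilon^{-1}(X_s-Y_{i-1}),\qquad\zeta_s=\varepsilon^{-1}\sqrt n\,(Y_i-Y_{i-1}),$$
and let both vanish for $s<\Delta$. Then
$$\begin{aligned}X_s-Y_{i-1}&=\int_0^sk_s^n(u)\,dX_u-\sum_jw_jU_{t_{i-1-j}},\\ Y_i-Y_{i-1}&=\sum_jw_j(X_{t_{i-j}}-X_{t_{i-j-1}})+\sum_j(w_j-w_{j-1})U_{t_{i-j}}.\end{aligned}\tag{A.2}$$
Here $k_s^n(u)=\sum_{j:\,t_{i-1-j}<u}w_j=k((s-u)/\Delta)+O(1/m)$, with $k=0$ on $[1,\infty)$, and $k_s^n(u)=0$ for $u<s-2\Delta$. By Burkholder's inequality, $\xi_s$ and $\zeta_s$ are bounded in $L^4$. Furthermore,
$$E\max_i|Y_i-X_{t_i}|^2=o(\varepsilon)\quad\text{uniformly over }\mathcal P(K).\tag{A.3}$$

To see this, divide the indices into $O(\varepsilon^{-2})$ blocks of length $m$. On each block, the maximum of the contribution of $X$ has $L^8$-norm $O(\varepsilon)$, so it contributes $O(\varepsilon^{3/2})$ to (A.3). Bound the maximum of the noise average on a block by its first value plus the absolute values of its $m$ increments. This bound has $L^p$-norm at most $C\varepsilon\|U_0\|_p$ for $p=4,8$. Hence the noise contributes at most $C\varepsilon\|U_0\|_4^2$, and only $O(\varepsilon^{3/2})$ if it is bounded. Splitting $U$ into a centred bounded part and a centred part of small $L^4$-norm proves (A.3).

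By (A.3) and the uniform tightness of $\sup_t|X_t|$, a smooth cutoff in $x$ changes our statistics only with small probability. Together with stopping, this reduces Theorems 1 and 3 to functions in $\mathcal H^\alpha_b$ and to $X\in\mathcal P(K)$, or to $X\in\mathcal P(\beta,K)$ under $(S_\beta)$.

We measure the regularity of $f$ along the path by
$$\operatorname{osc}_r(s)=\int\frac{|f(s,X_s+ry)-f(s,X_s)|}{(1+|y|)^2}\,dy,\qquad\eta(r)^2=E\int_0^1\operatorname{osc}_r(s)^2ds.$$
Clearly $\operatorname{osc}_r(s)\le Cr^\alpha$. If $f$ is continuous, or if $\sigma\neq0$ almost everywhere, then as $r\to0$
$$\operatorname{osc}_r(s)\to0\quad ds\otimes P\text{-a.e.},\qquad\eta(r)\to0.\tag{A.4}$$
Indeed, almost every $x$ is a Lebesgue point of $f(s,\cdot)$ for all rational $s$, and hence for all $s$ by (3.1). If $\sigma\ne0$ a.e., the occupation times formula ([17], Chapter VI.1) shows that $X$ spends no time in the exceptional set. Finally, the definition of $\bar f$ gives
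$$|\bar f(s,X_s+\varepsilon y)-f(s,X_s)|+\varepsilon|\partial_x\bar f(s,X_s+\varepsilon y)|\le C\min\{1,(1+|y|)^2\operatorname{osc}_\varepsilon(s)\}.\tag{A.5}$$

### A.2. Proof of Theorem 1

We first show that the error of $\hat B$ is negligible, and then derive the limit of $\hat A$.

**Theorem 4.** *Let $f\in\mathcal H^\alpha_b$.*

*(i) If $X\in\mathcal P(\beta,K)$ and $\alpha+\beta>0$, then $\|\hat B(f)-B(f)\|_*\le C(\varepsilon^{\alpha+\beta}+\varepsilon^{2\lambda})$. If $\beta=1$, the left-hand side is $o(\varepsilon)$.*

*(ii) It is also $o(\varepsilon)$ if $X\in\mathcal P(K)$ and $\partial_xf$ is bounded and uniformly continuous.*

The proof uses two lemmas. In both, $X\in\mathcal P(\beta,K)$, the kernels may be complex valued, and they are continuously differentiable in a parameter $c\in[K^{-1/2},K^{1/2}]$. Put $e(r)=r^\beta\eta(r)+r^{2\lambda}$.

**Lemma 1.** *Let $0<r\le1$. Suppose that $\Psi_c\in C^2(\mathbb R)$, $\int\Psi_c=0$ and*
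$$|\Psi_c^{(j)}(y)|+|\partial_c\Psi_c^{(j)}(y)|\le Mr^{1-j}(1+|y|/r)^{-2},\qquad j=0,1,2.$$
*Then $\big\|\int_0^\cdot(\Psi''_{\sigma_s}*f)(s,X_s)\,ds\big\|_*\le CMe(r)$.*

*Proof.* Take $M=1$. Define $G_s(x)=\sigma_s^{-2}(\Psi_{\sigma_s}*f)(s,x)$, with $G_s=G_0$ and $\sigma_s=\sigma_0$ for $s<0$, and let $\bar G_s=r^{-2}\int_{s-r^2}^sG_u\,du$. Each $\Psi_c^{(j)}$ integrates to zero. Therefore, for $s-r^2\le u\le s$ and $j=0,1,2$,
$$\begin{aligned}|G_u^{(j)}(X_s)|&\le Cr^{2-j}\big(\operatorname{osc}_r(s)+r^{2\lambda}\big),\\ |(G_u^{(j)}-G_s^{(j)})(X_s)|&\le Cr^{2-j}\big(|\sigma_u-\sigma_s|\operatorname{osc}_r(s)+r^{2\lambda}\big).\end{aligned}$$
The integrand in the lemma is $G_s''(X_s)\sigma_s^2$. By the second bound and Cauchy–Schwarz, replacing $G$ by $\bar G$ costs at most $Ce(r)$. The field $\bar G$ is adapted, $C^2$ in $x$ and Lipschitz in $s$, so Itô's formula yields
$$\frac12\int_0^t\bar G_s''(X_s)\sigma_s^2ds=\bar G_t(X_t)-\bar G_0(X_0)-\int_0^t\bar G_s'(X_s)\,dX_s-\frac1{r^2}\int_0^t(G_s-G_{s-r^2})(X_s)\,ds.$$
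The boundary terms are $O(r^2)$. The integral against $X$ has norm at most $Cr(\eta(r)+r^{2\lambda})$, and the last term has norm at most $Ce(r)$. ∎

**Lemma 2.** *Let $0<\rho\le1$ and $M\ge1$. Suppose that $p_c$ is continuous, $\int p_c=1$, $\int yp_c(y)\,dy=0$ and*
$$|p_c(y)|+|\partial_cp_c(y)|\le M\rho^{-1}(1+|y|/\rho)^{-4}.$$
*If $\alpha+\beta>0$, then*
$$\Big\|\int_0^\cdot(p_{\sigma_s}*f-f)(s,X_s)\,ds\Big\|_*\le CM(\rho^{\alpha+\beta}+\rho^{2\lambda}).$$
*If $\beta=1$, the left-hand side is at most $M\,o(\rho)$ as $\rho\to0$.*

*Proof.* Choose $\vartheta\in C_c^\infty$ with integral one and vanishing first and second moments. Put $\mu_c=\frac12\int y^2p_c(y)\,dy$, so that $|\mu_c|+|\partial_c\mu_c|\le CM\rho^2$. Let $j_0$ satisfy $1/2<2^{j_0}\rho\le1$. With $\delta_0$ denoting the Dirac mass,
$$p_c-\delta_0=(p_c-\vartheta_\rho-\mu_c\vartheta_\rho'')+\sum_{j\le0}(\vartheta_{2^j\rho}-\vartheta_{2^{j-1}\rho})+\sum_{j=1}^{j_0}\mu_c(\vartheta_{2^{j-1}\rho}-\vartheta_{2^j\rho})''+\mu_c\vartheta''_{2^{j_0}\rho}.$$
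After convolution with $f$ and evaluation at $(s,X_s)$, the series converges boundedly almost everywhere by (A.4).

The first bracket, say $q_c$, has vanishing moments of orders $0,1,2$. Its second primitive
$$\Psi_c(y)=\int_{-\infty}^y(y-z)q_c(z)\,dz=\int_y^\infty(z-y)q_c(z)\,dz$$
thus satisfies Lemma 1 with $r=\rho$ and constant $CM$. The same argument applies to the $j$th term of the first sum, with $r=2^j\rho$ and constant $C$. For the $j$th term of the second sum, Lemma 1 applies directly with $r=2^j\rho$ and constant $CM4^{-j}$. The last term contributes $O(M\rho^2)$. Altogether the norm is at most
$$CM\Big(\rho^2+\sum_{j\le j_0}\min(1,4^{-j})\,e(2^j\rho)\Big).$$
The first assertion follows because $e(r)\le C(r^{\alpha+\beta}+r^{2\lambda})$ and both exponents lie in $(0,2)$. The sum also equals $\rho\sum_{j\le j_0}2^{-|j|}e(2^j\rho)/(2^j\rho)$. For $\beta=1$, the ratio $e(r)/r$ is bounded and tends to zero by (A.4). Dominated convergence gives the second assertion. ∎

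*Proof of Theorem 4.* For $s\in[t_{i-1},t_i)$ with $i\le n-m$, let $V_s=Y_{i+m}$. Up to an error $O(\Delta^\lambda)$, the difference $\hat B_t(f)-B_t(f)$ equals
$$\int_0^{(t-\Delta)^+}\big(\bar f(s,V_s)-f(s,X_s)\big)\,ds.$$
We can write $V_s=X_{t_i}+\int l(u)\,dX_{t_i+u}+\bar U_s$. Here $l$ is bounded, deterministic, independent of $i$ and supported in $[0,\Delta-1/n]$, and $\bar U_s=\sum_jw_jU_{t_{i+m-j}}$.

In case (ii), the integrand is $\partial_xf(s,X_s)(V_s-X_s)$ plus a term which is $o(\varepsilon)$ in $L^1$, uniformly in $s$. Since $E[V_s-X_s\mid\mathcal G_s]=O(\Delta)$, the claim follows from (A.1).

In case (i) we freeze the volatility over the window, as in Fournier and Printems [11] and in [2]. With $\Gamma_s=\int l(u)\,dW_{t_i+u}$,
$$V_s=X_s+\Xi_s+\upsilon_s,\qquad\Xi_s=\sigma_s\Gamma_s+\bar U_s,\qquad\|\upsilon_s\|_2\le C\varepsilon^{1+\beta}.$$
Both $\Xi_s/\varepsilon$ and $\upsilon_s/\varepsilon$ are bounded in $L^4$. Let $b_n$ be the $L^2(ds\otimes P)$-norm of
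$$\min\big\{1,(1+|\Xi_s|/\varepsilon+|\upsilon_s|/\varepsilon)^2\operatorname{osc}_\varepsilon(s)\big\}.$$
Then $b_n\le C\varepsilon^\alpha$, and $b_n\to0$ by (A.4). We proceed in three steps.

First, by (A.5) and Cauchy–Schwarz, dropping $\upsilon_s$ costs at most $C\varepsilon^\beta b_n$.

Second, by (A.1) and (A.5), replacing $\bar f(s,X_s+\Xi_s)-f(s,X_s)$ by its conditional expectation given $\mathcal G_s$ costs at most $C\varepsilon b_n$.

Third, $(\Gamma_s,\bar U_s)$ is independent of $\mathcal G_s$, and its law does not depend on $s$. The conditional expectation is therefore $(p_{\sigma_s}*f-f)(s,X_s)$, where
$$p_c(y)=E\varphi_\varepsilon(y+c\Gamma_0+\bar U_0).$$
We have $|\varphi(y+z)|+|\varphi'(y+z)|\le C(1+|z|)^4(1+|y|)^{-4}$, and $\Gamma_0$ is Gaussian and independent of $\bar U_0$. Hence Lemma 2 applies with $\rho=\varepsilon$ and $M=C$. Adding the three bounds proves (i). ∎

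**Theorem 5.** *Let $X\in\mathcal P(K)$ and $f\in\mathcal H^0_b$. Then $\|\hat A(f)-A(f)\|_*\le C\varepsilon$. If $f$ is continuous or $\sigma\ne0$ almost everywhere, then*
$$n^{1/4}\big(\hat A(f)-A(f)\big)\longrightarrow\int_0^\cdot f(s,X_s)\gamma_s\,dW'_s$$
*stably in law in $D[0,1]$, jointly for finitely many such functions.*

*Proof.* Let $F_i$ be a second primitive of $f(s_i,\cdot)$, let $\bar F_i=\varphi_\varepsilon*F_i$, and set
$$Q_i(x,y)=F_i(x)-\bar F_i(y)-\bar F_i'(y)(x-y).$$
This function does not depend on the choice of primitive and is linear in $f(s_i,\cdot)$. Moreover,
$$|Q_i(x,y)|\le\sup_z|f(s_i,z)|\,(\varepsilon^2+|x-y|^2),\qquad\partial_yQ_i(x,y)=-\bar f(s_i,y)(x-y).\tag{A.6}$$
For $s\in[t_{i-1},t_i)$ with $i>m$, put
$$\xi^f_s=\varepsilon^{-1}\big(F_i'(X_s)-\bar F_i'(Y_{i-1})\big),\qquad\zeta^f_s=\varepsilon^{-1}\sqrt n\int_{Y_{i-1}}^{Y_i}\bar f(s_i,y)\,dy.$$
Then $|\xi_s^f|\le C(1+|\xi_s|)$ and $|\zeta_s^f|\le C|\zeta_s|$. Itô's formula holds for $F_i$ by the Itô–Tanaka and occupation times formulas. Apply it to $Q_i(X_s,Y_{i-1})$ on $[t_{i-1},t_i]$, and then move the second argument from $Y_{i-1}$ to $Y_i$ using (A.6). This gives the exact identity
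$$\begin{aligned}2\int_{Y_{i-1}}^{Y_i}\bar f(s_i,y)(Z_{t_i}-y)\,dy={}&\int_{t_{i-1}}^{t_i}f(s_i,X_s)\sigma_s^2ds+\varepsilon M_i^f+2\varepsilon\int_{t_{i-1}}^{t_i}\xi^f_sa_s\,ds\\&-2\big(Q_i(X_{t_i},Y_i)-Q_i(X_{t_{i-1}},Y_{i-1})\big),\end{aligned}$$
where
$$M_i^f=2\int_{t_{i-1}}^{t_i}\xi_s^f\sigma_s\,dW_s+\frac2{\sqrt n}\zeta^f_{t_{i-1}}U_{t_i}.$$
Since $Y_i$ is $\mathcal G_{t_{i-1}}$-measurable, the $M_i^f$ are martingale differences.

On summation, the terms involving $Q_i$ telescope, except at the $O(1/\Delta)$ indices where $s_i$ changes. By (A.6), each change has $L^1$-norm $O(\Delta^\lambda\varepsilon^2)$. The two end terms are controlled by (A.3). Thus
$$\varepsilon^{-1}\big(\hat A_t(f)-A_t(f)\big)=\sum_{i=m+1}^{\lfloor nt\rfloor}\Big(M_i^f+2\int_{t_{i-1}}^{t_i}\xi^f_sa_s\,ds\Big)+R_t^n,\tag{A.7}$$
where $\|R^n\|_*\to0$ uniformly over $\mathcal P(K)$. Doob's inequality proves the first assertion.

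For the second, write $H_s=f(s,X_s)$. We have
$$\xi_s^f-H_s\xi_s=\varepsilon^{-1}\int\varphi(u)\int_{Y_{i-1}+\varepsilon u}^{X_s}\big(f(s_i,y)-H_s\big)\,dy\,du,$$
which is bounded by $C(1+|\xi_s|)^2(\operatorname{osc}_\varepsilon(s)+\Delta^\lambda)$. Similarly, (A.5) bounds $|\zeta_s^f-H_s\zeta_s|$ by $C|\zeta_s|(1+|\xi_s|+|\zeta_s|)^2(\operatorname{osc}_\varepsilon(s)+\Delta^\lambda)$. By (A.4), both differences tend to zero in measure. They are bounded in $L^4$, so
$$\xi^f-H\xi\to0,\qquad\zeta^f-H\zeta\to0\qquad\text{in }L^2(ds\otimes P).\tag{A.8}$$

Next, let $S_s^n$ be any of the three processes
$$\xi_s,\qquad\xi_s^2-\kappa k_0\sigma_s^2-\frac{k_1\omega^2}\kappa,\qquad\zeta_s^2-\frac{k_1\sigma_s^2}\kappa-\frac{k_2\omega^2}{\kappa^3}.$$
We claim that, for every bounded measurable process $H'$,
$$\Big\|\int_0^\cdot H'_sS_s^n\,ds\Big\|_*\to0.\tag{A.9}$$
As $S^n$ is bounded in $L^2$, approximation of $H'$ by step processes reduces the claim to $H'=1$. In (A.2), the drift contributes $O(\varepsilon)$ to $\xi$ and $\zeta$. By Itô's isometry, replacing $\sigma$ by $\sigma'$ changes $\xi$ and $\zeta$ in $L^2(ds\otimes P)$ by at most $C$ times the norm of $\sigma-\sigma'$ in that space. We may therefore assume that $a=0$ and that $\sigma$ is a bounded adapted step process with deterministic jump times. Then (A.2) and the limits for the weights show that $E[S_s^n\mid\mathcal G_{s-3\Delta}]\to0$ uniformly outside a set of times of measure $O(\Delta)$. Now (A.1) proves (A.9).

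We use Theorem IX.7.28 of Jacod and Shiryaev [13] in the following form. Consider a martingale difference array whose summed conditional covariances converge in probability to a continuous process and whose summed fourth moments tend to zero. Suppose that its summed conditional covariances with the increments of $W$, and of every bounded martingale orthogonal to $W$, tend to zero in probability. Then the partial sums converge stably to a conditionally centred Gaussian martingale with that covariance process.

Here $\sum_iE|M_i^f|^4=O(1/n)$. For two functions $f_1,f_2$,
$$E[M_i^{f_1}M_i^{f_2}\mid\mathcal G_{t_{i-1}}]=4E\Big[\int_{t_{i-1}}^{t_i}\big(\sigma_s^2\xi_s^{f_1}\xi_s^{f_2}+\omega^2\zeta_s^{f_1}\zeta_s^{f_2}\big)ds\,\Big|\,\mathcal G_{t_{i-1}}\Big].$$
Removing the conditional expectations changes the sum by $O(n^{-1/2})$ in $L^2$. By (A.8) and (A.9), the sum up to $\lfloor nt\rfloor$ converges to $\int_0^t(f_1f_2)(s,X_s)\gamma_s^2\,ds$. The same argument with $S^n=\xi$ shows that the covariance with $W$ and the drift term in (A.7) vanish in the limit.

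Finally, let $N'$ be a bounded martingale orthogonal to $W$. Only the noise part of $M_i^f$ contributes to the covariance with $N'$. This contribution is linear in $N_1'$, and its $L^1$-norm is at most $C\|N_1'\|_2$ for every square integrable martingale $N'$. If $N_1'$ depends only on $\mathcal F$ and finitely many $U_s$, then only a bounded number of summands are nonzero, and each is $O(n^{-1/2})$ in $L^1$. Such variables are dense in $L^2$, so the contribution tends to zero. ∎

Under each of the conditions (a)–(c), Theorem 4 shows that $\hat B(h)-B(h)$ and $\hat B(hh^T)-B(hh^T)$ are $o_p(n^{-1/4})$, uniformly in time. Hence, uniformly in $t$,
$$\hat N_t-N_t=\hat A_t(1)-A_t(1)-B_t(h)^TD^{-1}\big(\hat A_1(h)-A_1(h)\big)+o_p(n^{-1/4}).$$
Theorem 1 now follows from Theorem 5. ∎

### A.3. Proof of Theorem 2

**The upper bound.** On $\{\det D\ge c\}$, the right-hand side of (2.1) is locally Lipschitz in its bounded arguments, with a uniform constant. For $\alpha+\beta\ge1$, Theorems 4 and 5 therefore give the result. For $\alpha+\beta<1$, it suffices to replace $\hat B$ in (4.1) by the estimator of the next lemma.

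**Lemma 3.** *Let $0<\alpha+\beta<1$ and $f\in\mathcal H_b^\alpha$. For Gaussian noise with known variance there is an estimator $\tilde B(f)$ with $\|\tilde B(f)-B(f)\|_*\le Cr_n$ on $\mathcal P(\beta,K)$, for all large $n$.*

We remove the noise bias by adding imaginary noise, a device of Stefanski [18]. Gaining a logarithm by estimating an approximation without bias is an idea of Lepski, Nemirovski and Spokoiny [15].

*Proof.* Let $\nu=c_1\log n$, $\delta=\varepsilon/\sqrt\nu$ and $j_n=\lfloor c_2\log n\rfloor$, with $c_1,c_2>0$ chosen below. Then $\delta^{\alpha+\beta}$ is a constant multiple of $r_n$. Take an even real kernel $\psi$ with integral one whose Fourier transform is smooth and supported in $[-1,1]$. It is entire, and
$$|\psi(x+\mathrm iy)|+|\psi'(x+\mathrm iy)|\le C(1+|x|)^{-4}e^{|y|}.$$
Thus $f^\delta=\psi_\delta*f$ is entire in the state variable. For real $x$ and complex $y$,
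$$|f^\delta(s,x+y)-f(s,x)|+\delta|\partial_xf^\delta(s,x+y)|\le C\delta^\alpha e^{2|y|/\delta}.\tag{A.10}$$

Choose $q$ with $\sqrt n\le4^q<4\sqrt n$, and put $\tau=4^q/n$. For a process $V$ and $s\in[t_{i-1},t_i)$, let $V_s^{(p)}$ be the average of the $4^{q-p}$ values $V_{t_i},V_{t_{i+1}},\dots$, where $0\le p\le q$. Define the polynomial
$$V_s(z)=V_s^{(0)}+\sum_{p=1}^qz^p\big(V_s^{(p)}-V_s^{(p-1)}\big),\qquad z\in\mathbb C.$$
It is a long average at $z=0$ and equals $V_{t_i}$ at $z=1$. Let $U^*$ be an independent copy of $U$, and let $E^*$ integrate over $U^*$ only. The functions
$$S_t(z)=\int_0^{(t-\tau)^+}f^\delta(s,X_s(z))\,ds,\qquad\hat S_t(z)=\int_0^{(t-\tau)^+}E^*f^\delta\big(s,Z_s(z)+\mathrm iU^*_s(z)\big)\,ds$$
are entire in $z$. We set
$$\tilde B_t(f)=\operatorname{Re}\sum_{j=0}^{j_n}\frac{\hat S_t^{(j)}(0)}{j!}.$$

Let $|z|\le3/2$. Then $X_s(z)=X_{t_i}+\int l_z(u)\,dX_{t_i+u}$ with a deterministic $l_z$ supported in $[0,\tau-1/n]$. The window at level $p$ has length at most $4^{-p}\tau$, so the $L^2$-norm of $l_z$ is at most $C\sqrt\tau\sum_p(3/4)^p\le C\varepsilon$. With $\Gamma_s=\int l_z(u)\,dW_{t_i+u}$ we obtain
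$$X_s(z)=X_s+\sigma_s\Gamma_s+\upsilon_s,\qquad\|\upsilon_s\|_2\le C\varepsilon^{1+\beta}.$$
As $a$ and $\sigma$ are bounded, $\Gamma_s$ and $\upsilon_s$ are sub-Gaussian with scale $C\varepsilon$. Hence every fixed exponential moment of $(|\Gamma_s|+|\upsilon_s|)/\delta$ is at most $e^{C\nu}$, where $C$ does not depend on $c_1,c_2$.

We repeat the three steps in the proof of Theorem 4, with (A.10) in place of (A.5). The first two cost $e^{C\nu}\delta^{\alpha-1}\varepsilon^{1+\beta}$ and $e^{C\nu}\varepsilon\delta^\alpha$. The third involves $p_c(y)=E\psi_\delta(y+c\Gamma_0)$. A shift of the contour gives $\int p_c=1$ and $\int yp_c(y)\,dy=-cE\Gamma_0=0$. Lemma 2 thus applies with $\rho=\delta$ and $M=e^{C\nu}$. Consequently,
$$\|S(z)-B(f)\|_*\le e^{C\nu}\delta^{\alpha+\beta},\qquad|z|\le3/2.\tag{A.11}$$
At $z=1$, replacing $X_{t_i}$ by $X_s$ costs $C\delta^{\alpha-1}n^{-1/2}=o(\delta^{\alpha+\beta})$. Lemma 2 with $p_c=\psi_\delta$ then gives the sharper bound
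$$\|S(1)-B(f)\|_*\le C\delta^{\alpha+\beta}.\tag{A.12}$$

The variable $U_s(z)+\mathrm iU_s^*(z)$ is a rotation invariant complex Gaussian variable, independent of $\mathcal F\vee\mathcal G_s$. By the mean value property, the integrand of $\hat S(z)-S(z)$ is centred given $\mathcal G_s$. For $|z|=1/4$ we have $\|U_s(z)\|_2\le C\varepsilon\sum_p4^{-p}2^p\le C\varepsilon$. So (A.10) and (A.1) imply
$$\|\hat S(z)-S(z)\|_*\le e^{C\nu}\varepsilon,\qquad|z|=1/4.\tag{A.13}$$

Apply Cauchy's formula on $|z|=1/4$ to the Taylor coefficients of $\hat S-S$ of order at most $j_n$. Apply it on $|z|=3/2$ to the coefficients of $S-B(f)$ of higher order. By (A.11)–(A.13),
$$\|\tilde B(f)-B(f)\|_*\le C\big(4^{j_n}e^{C\nu}\varepsilon+(2/3)^{j_n}e^{C\nu}\delta^{\alpha+\beta}+\delta^{\alpha+\beta}\big).$$
Choose $c_2$ such that $4^{j_n}\le n^{(1-\alpha-\beta)/12}$, and then $c_1$ such that $e^{C\nu}\le(3/2)^{j_n}$ for large $n$. The first term is then $o(r_n)$ and the other two are $O(r_n)$. ∎

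**The lower bound.** Let $\delta$ be the largest power of $1/2$ not exceeding $c_0\varepsilon/\sqrt{\log n}$, and let $\varrho=\varrho_0\delta^\beta\le1/4$. The constants $c_0,\varrho_0>0$ are small. Divide $[0,1]$ into blocks of length $3\Delta$ and a remainder. On the middle third of each block, let $\chi$ be the symmetric tent function of height one. Elsewhere let $\chi=0$. Under $P^\pm$, let
$$X_0=0,\qquad a=0,\qquad\sigma_t^2=1\pm\varrho\chi(t)\cos(X_t/\delta).$$
These equations have Lipschitz coefficients. Since $\delta^2=o(\Delta)$,
$$E^\pm|\sigma_t^2-\sigma_s^2|^2\le C\varrho^2\min(1,|t-s|/\delta^2)\le C\varrho_0^2|t-s|^\beta.$$
Thus both processes belong to $\mathcal P(\beta,K)$ for small $\varrho_0$. We augment the data by the values of $X$ at the block endpoints.

*Step 1: the augmented data do not reveal the sign.* Consider the block $[0,3\Delta]$ with starting point $x$, and let $O=(Z_{t_1},\dots,Z_{t_{3m}},X_{3\Delta})$. Write $y=X_\Delta$ and $\mathbf x=(X_{\Delta+u}-y)_{0\le u\le\Delta}$. Then $y\sim\mathcal N(x,\Delta)$. The conditional law $Q_y^\pm$ of $\mathbf x$ has period $2\pi\delta$ in $y$, and $Q_y^-=Q^+_{y+\pi\delta}$.

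On the outer thirds, $X$ is a Brownian motion. Given $(y,\mathbf x)$, the vector $O$ therefore has the same Gaussian law under both signs. Its covariance $\Sigma$ is invertible and does not depend on $(y,\mathbf x)$. Its mean is $\mu(x,\mathbf x)+y\mathbf e$, where $\mathbf e_i=\min(i/m,1)$ for $i\le 3m+1$. The vector $\mathbf e$ is the conditional covariance of $O$ with
$$\Upsilon=\frac{W_{3\Delta}-W_{2\Delta}}\Delta+\frac1{\omega^2}\sum_{i=1}^{3m}\big(\mathbf e_i-(i/m-2)^+\big)U_{t_i}.$$
Hence $\mathbf e^T\Sigma^{-1}\mathbf e\le\operatorname{Var}\Upsilon\le1/\Delta+3m/\omega^2$.

Let $G(y,\mathbf x,o)$ be the density of $y$ times the conditional density of $O$ at $o$. As a function of $y$, it is a multiple of a normal density with variance $\varsigma^2=(1/\Delta+\mathbf e^T\Sigma^{-1}\mathbf e)^{-1}\ge\varepsilon^2/C$. Poisson summation gives, uniformly in all arguments,
$$\sum_{j\in\mathbb Z}G(y+2\pi\delta j,\mathbf x,o)=\frac{1+O(e^{-\varsigma^2/(2\delta^2)})}{2\pi\delta}\int G(u,\mathbf x,o)\,du.$$
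Under $P^+$, the density of $O$ is the integral of the left-hand side against $Q_y^+(d\mathbf x)\,dy$ over $0\le y<2\pi\delta$. Under $P^-$, it is the same integral with $y-\pi\delta$ as the first argument of $G$. For small $c_0$, the ratio of the two densities is thus $1+O(n^{-2})$, uniformly in $x$ and $o$. By the Markov property, the likelihood ratio of the augmented data is a product of $O(\sqrt n)$ such factors. The total variation distance between their two laws therefore tends to zero.

*Step 2: the sign changes $B_1(g)$.* Put $\Phi^\pm(x)=E_x^\pm\int_0^{3\Delta}g(X_s)\,ds$. The first third contributes equally under both signs. For $s\in[\Delta,3\Delta]$ and real $u$, we have $E^\pm[e^{\mathrm iuX_s}\mid X_\Delta=y]=e^{\mathrm iuy}p^\pm(y)$. Here $p^+$ has period $2\pi\delta$, $|p^+|\le1$ and $p^-(y)=p^+(y+\pi\delta)$. If $p_l$ denotes the Fourier coefficients of $p^+$, then
$$E_x^\pm e^{\mathrm iuX_s}=\sum_{l\in\mathbb Z}(\pm1)^lp_l\,e^{\mathrm i(u+l/\delta)x}e^{-(u+l/\delta)^2\Delta/2}.$$
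Only odd $l$ contribute to the difference between the signs. If $u=2^j\ne1/\delta$, then $u\delta$ has distance at least $1/2$ from every odd integer. For small $c_0$, all these frequencies together contribute $O(e^{-\Delta/(8\delta^2)})=O(n^{-2})$ to $\Phi^--\Phi^+$.

It remains to treat $u=1/\delta$. Each of the times $\Delta$ and $3\Delta$ ends a Brownian stretch of length $\Delta$, so $E^\pm_x\cos(X_s/\delta)=O(n^{-2})$ at these times. Itô's formula gives $E_x^\pm\int_\Delta^{3\Delta}\cos(X_s/\delta)\sigma_s^2ds=O(n^{-2})$, that is,
$$E_x^\pm\int_\Delta^{3\Delta}\cos(X_s/\delta)\,ds=\mp\varrho E_x^\pm\int_\Delta^{2\Delta}\chi(s)\cos^2(X_s/\delta)\,ds+O(n^{-2}).$$
Itô's formula for $\chi(s)\cos(2X_s/\delta)$ shows that
$$\Big|E_x^\pm\int_\Delta^{2\Delta}\chi(s)\cos(2X_s/\delta)\,ds\Big|\le\delta^2+\varrho\Delta/2.$$
As $\int_\Delta^{2\Delta}\chi=\Delta/2$, the expectation involving $\cos^2$ is at least $\Delta/8$ for large $n$. Consequently, uniformly in $x$,
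$$\Phi^-(x)-\Phi^+(x)\ge(1-2^{-\alpha})\delta^\alpha\varrho\Delta/4-O(n^{-2}).$$
Let $S^\pm$ be the sum of $\Phi^\pm(X_t)$ over the left endpoints $t$ of the blocks. These are functions of the augmented data with values in $[-1,1]$. For some $c_3>0$,
$$S^--S^+\ge c_3r_n,\qquad B_1(g)-S^\pm=O_{P^\pm}(\varepsilon).\tag{A.14}$$
The second relation holds because, up to $O(\Delta)$, the difference is a sum of $O(1/\Delta)$ martingale differences bounded by $6\Delta$.

*Step 3: the sign changes $N_1$.* For $h=1+bg$,
$$N_1=A_1(1)-A_1(h)\Lambda\big(B_1(g),B_1(g^2)\big),\qquad\Lambda(x,y)=\frac{1+bx}{1+2bx+b^2y}.$$
If $b\le1/10$, then $A_1(h)\in[1/2,2]$. Moreover, $\partial_x\Lambda\le-b/2$ and $|\partial_y\Lambda|\le2b^2$ on $[-1,1]\times[0,1]$.

Let $\tilde y$ be the projection of $\tilde B_1(g^2)$ onto $[0,1]$, and let $\tilde A$ be the projection of $\hat A_1(h)$ onto $[1/2,2]$. By Lemma 3 there is a constant $C_1$, independent of $b$, with $P^\pm(|\tilde y-B_1(g^2)|>C_1r_n)\le1/10$. Define
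$$N^\pm=\hat A_1(1)-\tilde A\,\Lambda(S^\pm,\tilde y).$$
By (A.14), $|N^+-N^-|\ge bc_3r_n/4$. By (A.14) and Theorem 5, outside an event of $P^\pm$-probability at most $1/10$,
$$|N_1-N^\pm|\le4b^2C_1r_n+O_{P^\pm}(\varepsilon).$$
Fix $b\le\min\{1/10,\,c_3/(128C_1)\}$ and put $c=bc_3/20$. Since $\varepsilon=o(r_n)$, we obtain $P^\pm(|N_1-N^\pm|>cr_n)\le1/10+o(1)$.

For any estimator $\tilde N_1$, the events $E_\pm=\{|\tilde N_1-N^\pm|\le2cr_n\}$ are disjoint and determined by the augmented data. Step 1 gives $P^+(E_+)+P^-(E_-)\le1+o(1)$. Therefore
$$\sum_\pm P^\pm\big(|\tilde N_1-N_1|>cr_n\big)\ge\frac45-o(1),$$
uniformly over all estimators. This proves (ii). ∎

### A.4. Proof of Theorem 3

For a smooth function $u$ on the box $\Theta$, we have $\sup_\Theta|u|\le C\sum_{|\mathbf j|\le d}\int_\Theta|\partial^{\mathbf j}u|$. Differentiation in $\theta$ commutes with $A$ and $\hat A$. After localisation, Theorem 5 thus gives, for every multi-index $\mathbf j$,
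$$\sup_{\theta,t}\big|\partial_\theta^{\mathbf j}\big(\hat L_t(\theta)-L_t(\theta)\big)\big|=O_p(\varepsilon)\quad\text{uniformly over }\mathcal P(K).\tag{A.15}$$
In particular, $T_n\ge n^{1/4}\min_\theta\|L(\theta)\|-O_p(1)$. Since $I-\hat\Pi$ is a contraction, Markov's inequality shows that $c_n^2\le\hat V_1/\alpha_0=O_p(1)$, again uniformly. This proves (ii).

For (i) we work on $\Omega_0$. From $L(\theta_0)=0$ and (A.15) we get $\|L(\hat\theta)\|=O_p(\varepsilon)$, so $\hat\theta\to\theta_0$ in probability. The expansion
$$L(\theta)=J^T(\theta-\theta_0)+O(|\theta-\theta_0|^2)$$
and the linear independence of the components of $J$ then give $\hat\theta-\theta_0=O_p(\varepsilon)$. By (A.15), uniformly in time,
$$\hat L(\hat\theta)=\hat L(\theta_0)+J^T(\hat\theta-\theta_0)+O_p(\varepsilon^2),\qquad\hat J=J+O_p(\varepsilon).$$
At an interior minimum, $\hat L(\hat\theta)$ is orthogonal to the components of $\hat J$. Hence $\Pi\hat L(\hat\theta)=O_p(\varepsilon^2)$, and
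$$\hat L(\hat\theta)=(I-\Pi)\hat L(\theta_0)+O_p(\varepsilon^2).$$
Under (5.1) we have $\sigma\ne0$ and $f_{\theta_0}(s,X_s)=\sigma_s^{-2}$ almost everywhere. Theorem 5 now yields the stable convergence.

By (A.4) and (A.5), $\hat B(f_{\theta_0})$ and $\hat B(f_{\theta_0}^2)$ are consistent, uniformly in time. Also $\hat\omega^2\to\omega^2$ in probability, and $f_\theta$ is Lipschitz in $\theta$. Thus $\hat V_t\to\int_0^t\gamma_s^2\sigma_s^{-4}ds$ uniformly in probability. The conditional law which defines $c_n$ therefore converges weakly, in probability, to the law of $\|(I-\Pi)\mathbb G\|$ given $\mathcal F$.

Given $\mathcal F$, the square of this norm is a weighted sum of independent $\chi_1^2$ variables with infinitely many positive weights. Its distribution function is continuous and strictly increasing on $(0,\infty)$. Hence $c_n$ converges in probability to the corresponding $\mathcal F$-measurable quantile, and the assertion about the level follows from stable convergence. ∎

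## References

[1] Altmeyer, R. (2021). Approximation of occupation time functionals. *Bernoulli* **27** 2714–2739.

[2] Altmeyer, R. (2019). Central limit theorems for discretized occupation time functionals. arXiv:1909.00474.

[3] Altmeyer, R. and Bibinger, M. (2015). Functional stable limit theorems for quasi-efficient spectral covolatility estimators. *Stochastic Process. Appl.* **125** 4556–4600.

[4] Barndorff-Nielsen, O.E., Hansen, P.R., Lunde, A. and Shephard, N. (2008). Designing realized kernels to measure the ex post variation of equity prices in the presence of noise. *Econometrica* **76** 1481–1536.

[5] Brutsche, J. and Riepl, L. (2026). Sharp adaptive nonparametric testing for constant volatility. arXiv:2604.25668.

[6] Bull, A.D. (2017). Semimartingale detection and goodness-of-fit tests. *Ann. Statist.* **45** 1254–1283.

[7] Carr, P. and Madan, D. (1998). Towards a theory of volatility trading. In *Volatility* (R. Jarrow, ed.) 417–427. London: Risk Books.

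[8] Chen, R.Y. (2018). Inference for volatility functionals of multivariate Itô semimartingales observed with jump and noise. arXiv:1810.04725.

[9] Christensen, K., Thyrsgaard, M. and Veliyev, B. (2019). The realized empirical distribution function of stochastic variance with application to goodness-of-fit testing. *J. Econometrics* **212** 556–583.

[10] Dette, H. and Podolskij, M. (2008). Testing the parametric form of the volatility in continuous time diffusion models—a stochastic process approach. *J. Econometrics* **143** 56–73.

[11] Fournier, N. and Printems, J. (2010). Absolute continuity for some one-dimensional processes. *Bernoulli* **16** 343–360.

[12] Jacod, J., Li, Y., Mykland, P.A., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: The pre-averaging approach. *Stochastic Process. Appl.* **119** 2249–2276.

[13] Jacod, J. and Shiryaev, A.N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Berlin: Springer.

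[14] Lejay, A. and Pigato, P. (2018). Statistical estimation of the oscillating Brownian motion. *Bernoulli* **24** 3568–3602.

[15] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

[16] Reiß, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. *Ann. Statist.* **39** 772–802.

[17] Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Berlin: Springer.

[18] Stefanski, L.A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* **18** 4335–4358.

[19] Tang, Y., Su, T. and Zhang, Z. (2022). Distribution-free specification test for volatility function based on high-frequency data with microstructure noise. *Metrika* **85**.

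[20] Vetter, M. and Dette, H. (2012). Model checks for the volatility under microstructure noise. *Bernoulli* **18** 1421–1447.
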